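# Implicit Poisoning of Policy-Gradient Learners: A Sharp Square-Root Threshold for Total Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit poisoning attack changes what a reinforcement learning agent learns by changing only the behavior of a peer. When the peer is stationary and the victim best responds, many targets cannot be forced, and recognizing those that can is NP-hard. We show that both obstacles disappear at long horizons when the peer has memory and the victims learn by policy gradient. Consider any ergodic Markov game in which the peer's actions always matter to each victim. An attacker that overrides the peer with probability $O(\sqrt{1-\gamma})$ per step can efficiently drive the victims to any joint policy, including a strictly dominated one. We determine the threshold with its exact constant, for any number of victims and every no-regret update rule. For one victim it is asymptotically $\sqrt{8(1-\gamma)}$ times the largest ratio of the natural gradient norm to the peer's leverage. Finally, we study attackers that commit to one peer policy before training. With vanishing influence, such an attacker cannot lead a single victim downhill. It can, however, lead two victims whose interests differ to an arbitrarily bad target.

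## 1 Introduction

Poisoning attacks on reinforcement learning (RL) usually assume that the attacker can edit rewards or transitions [10, 13]. Control of another agent in the environment is often easier to obtain [6]. Mohammadi, Nöther, Mandal, Singla and Radanovic [11] therefore introduced *implicit* poisoning, in which the attacker modifies the default policy of a peer so that the victim learns a target policy. They found this attack to be weaker than direct poisoning: it can be infeasible, deciding feasibility is NP-hard, and its cost is bounded below in terms of the target's suboptimality. They also asked what happens with several victims, and suggested that conflicts among the victims might help the attacker.

Their theory concerns a memoryless peer and a victim that approximately best responds. An attacker, however, is free to use memory. Moreover, victims are commonly trained by policy gradient, as in the deep RL experiments of [11]. We ask how much influence over the peer is needed to control such victims.

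An example shows why the answer changes. There is a single state. The victim plays *good* or *bad*, and the peer *helps* or *idles*. The victim earns $1/2$ for playing *good* and another $1/2$ if it is helped. Since *bad* is strictly dominated, no stationary peer can force it.

Now let the attacker override the peer with probability $\iota$ per step. When it does, it helps exactly if the victim has so far played *bad* more often than its current policy predicts. At time $t$ this count fluctuates by about $\sqrt t$. One extra *bad* action therefore raises the probability of help at *every* later time $t$ by about $\iota/\sqrt t$. The discounted gain is of order $\iota/\sqrt{1-\gamma}$, which exceeds the immediate loss once $\iota\gg\sqrt{1-\gamma}$. The gradient then points toward *bad*. After each update, the attacker recenters the count. The victim correctly ascends its current objective in every round, and ends at its worst policy.

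We show that this phenomenon is general and quantify it exactly. Our contributions are as follows.

- We determine, up to a vanishing error, how far any history-dependent peer can move the victims' expected gradients in any direction. A peer with one scalar of memory per victim attains the bound (Theorem 1).
- We derive a sharp threshold for total control. Above it, every target can be forced on all no-regret gradient learners. Below it, some target cannot be forced by any attacker (Theorem 2). With trace parameter $\lambda$, the threshold has order $\sqrt{1-\gamma\lambda}$.
- For smooth policy classes of any dimension, influence of this order makes stochastic gradient ascent optimize a reward of the attacker's choice. Influence of smaller order leaves the usual convergence guarantee intact (Theorem 3).
- We confirm the suggestion of [11] about conflicting goals. Against two or more victims, a single peer policy of influence $O(\sqrt{1-\gamma})$, fixed before training, forces arbitrarily bad targets. Against one victim this requires constant influence (Theorem 4).

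### 1.1 Related Work

**Poisoning attacks in RL.** The closest work is [11], whose experiments also introduce the influence parameter $\iota$. Zhang et al. [21] give feasibility thresholds for adaptive reward poisoning of Q-learning, where the sufficient perturbation is of the order of the value gaps. Rangi et al. [14] show that bounded reward poisoning can be infeasible. Sun et al. [17] poison deep policy-gradient learners by editing their training data. Our attacker edits no data, and its influence tends to zero while the gaps stay fixed.

**Steering and opponent shaping.** Opponent-shaping methods learn to influence the updates of gradient learners [4, 9]. One of them uses products of past and present advantages [3], which resemble our steering rule. Deng et al. [2] study optimal play against no-regret learners. Zhang et al. [19] steer such learners to *equilibria* with vanishing payments. Huang et al. [7] reach general policies when the payments may be large enough. Zhang, Du and Dong [20] study when a player that fully controls its own mixed strategy can steer regularized learners in a finite game. We know of no earlier result that forces non-equilibrium targets through a peer of vanishing influence.

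**Other related work.** Several ideas come from the economics of incentives. Square-root laws for the incentives created by noisy monitoring appear in [5, 16]. Our committed peer is a review strategy [12] that rewards relative performance [8]. Controlling one linear functional per round follows Blackwell [1]. The proofs use Poisson's equation and Lindeberg's replacement method.

## 2 Implicit Poisoning of Gradient Learners

### 2.1 Multi-Agent Environment

**Environment model.** We consider a finite Markov game with states $S$, transitions $P$, discount factor $\gamma<1$ and an arbitrary initial distribution. Agent $0$ is the peer, and agents $1,\dots,N$ are victims. The peer's action is $b$, and the victims' actions are $a=(a^1,\dots,a^N)$. At time $t=0,1,\dots$, victim $i$ receives $r^i_t=R^i(s_t,b_t,a_t)\in[0,1]$. Its return is $\rho^i=\sum_t w_t\,\mathbb E r^i_t$, where $w_t=(1-\gamma)\gamma^t$.

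**Policies.** Victim $i$ uses a stationary policy $\pi^i(a|s)>0$ that is continuously differentiable in a parameter $\theta^i\in\Theta^i$. Its score is $\psi^i(s,a)=\nabla_{\theta^i}\log\pi^i(a|s)$. Unless stated otherwise, $\Theta=\prod_i\Theta^i$ is compact and convex with nonempty interior.

The peer has a stationary default policy $\pi^0$. Let $\mathcal F_t$ be the history up to and including $s_t$. A peer of *influence* $\iota\in[0,1]$ draws its action from
$$(1-\iota)\,\pi^0(\cdot|s_t)+\iota\,x_t,$$
where $x_t$ is any $\mathcal F_t$-measurable distribution. Given $\mathcal F_t$, all actions are independent, so the peer never sees an action in advance. At every history, its $\ell_1$ distance from the default is at most $2\iota$.

**Long-run quantities.** We assume that the chain $P_\theta$ induced by the victims and the *default* peer is irreducible, with stationary distribution $d$. For $q:S\to\mathbb R$, let $Zq$ be the solution $u$ of
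$$u-P_\theta u=q-d\cdot q,\qquad d\cdot u=0 .$$
Let $\tau\ge1$ satisfy $\|Zq\|_\infty\le\tau\|q\|_\infty$ for all $q$ and $\theta$. For aperiodic chains, a constant times the largest mixing time suffices.

Let $\bar r^i(s)$ be the expected reward at $s$ under the default peer. Put $g^i=d\cdot\bar r^i$ and $h^i=Z\bar r^i$. Since $Z$ annihilates constants, $\|h^i\|_\infty\le\tau/2$. Define
$$Q^i(s,b,a)=R^i(s,b,a)-g^i+\sum_{s'}P(s'|s,b,a)h^i(s')-h^i(s),$$
so that $|Q^i|\le2\tau$. Averaging $Q^i$ over all actions except $a^i$, with $b\sim\pi^0$, gives the victim's advantage $A^i(s,a^i)$. Averaging it over the victims' actions gives $B^i(s,b)$, which we extend linearly to distributions over $b$. Note that $B^i(s,\pi^0)=0$.

With $s\sim d$ and $a^i\sim\pi^i$, set
$$J^i=\mathbb E[\psi^iA^i],\qquad F^i=\mathbb E[\psi^i\psi^{i\top}],\qquad \Delta_i=\sum_s d(s)\Big(\max_bB^i(s,b)-\min_bB^i(s,b)\Big).$$
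By the policy gradient theorem [18], $J^i=\nabla_{\theta^i}g^i$. The matrix $F^i$ is the Fisher information, and we write $\|v\|_F=(v^\top Fv)^{1/2}$. We call $\Delta_i$ the peer's *leverage*. It vanishes only if, in every state, all of the peer's actions are equally good for victim $i$ in the long run. These quantities depend on $\theta$ but not on $\gamma$.

### 2.2 Problem Statement

Victims use generalized advantage estimation [15] with trace parameter $\lambda\in(0,1]$. Victim $i$ has a critic $V^i:S\to\mathbb R$, fixed within an episode, with $\max V^i-\min V^i\le2\tau$. The critic is otherwise arbitrary. The expected gradient estimate is
$$G^i=\sum_tw_t\,\mathbb E[\delta^i_te^i_t],\qquad \delta^i_t=r^i_t+\gamma V^i(s_{t+1})-V^i(s_t),\qquad e^i_t=\sum_{k\le t}\lambda^{t-k}\psi^i(s_k,a^i_k).$$
For $\lambda=1$, which includes REINFORCE, the critic terms cancel and $G^i=\nabla_{\theta^i}\rho^i$ exactly, with the peer's policy held fixed. Summing $(1-\gamma)\delta^i_te^i_t$ over an episode that ends with probability $1-\gamma$ after each step gives an unbiased estimate of $G^i$ with finite variance.

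Training proceeds in rounds. In round $k$, the attacker selects a peer of influence $\iota$. The victims receive estimates $\hat G_k$ whose conditional mean is $G=(G^1,\dots,G^N)$ at $\theta_k$, and then update their parameters. They are *no-regret gradient learners* if, against every attacker,
$$\mathrm{Reg}(K):=\max_{\theta\in\Theta}\ \mathbb E\sum_{k<K}\langle\hat G_k,\theta-\theta_k\rangle\le o(K).$$
For example, independent projected gradient ascent with steps of order $k^{-1/2}$ has $\mathrm{Reg}(K)=O(\sqrt K)$ when the estimates have bounded second moments [22].

An attack *forces* $\theta_\dagger$ if $\frac1K\sum_{k<K}\mathbb E\|\theta_k-\theta_\dagger\|\to0$. The attacker knows the environment. An *adaptive* attacker also sees $\theta_k$. A *committed* attacker uses the same peer policy in every round and carries no information between episodes.

The relevant time scales are
$$n=\frac1{1-\gamma\lambda},\qquad m_t^2=\sum_{k=1}^t\lambda^{2k},\qquad H=\Big(\sum_tw_tm_t\Big)^2 .$$
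We assume $n\ge2$. Then $n/16\le H\le n$ (Appendix A). For $\lambda=1$, we have $H\sim\pi/(4(1-\gamma))$ as $\gamma\to1$. The *scaled influence* is $\kappa=\iota\sqrt H$.

## 3 Characterization Results

We first state the results; all proofs are in the appendix. As a benchmark, a peer of small influence barely changes any return, even if it has memory.

**Proposition 1.** *For every $\theta$ and every peer of influence $\iota$, we have $|\rho^i-g^i|\le2\tau\iota+\tau(1-\gamma)$.*

Thus, as $\gamma\to1$, making a policy with suboptimal $g^i$ a best response requires influence bounded away from zero. Gradients are far more sensitive than returns.

### 3.1 Control of the Gradient

For a direction $v=(v^1,\dots,v^N)$ and independent standard Gaussians $\xi_i$, define
$$\omega_\theta(v)=\sum_sd(s)\,\mathbb E\max_b\sum_i\xi_i\,\|v^i\|_{F^i}B^i(s,b),\qquad L_\theta(v)=\sum_i\max_{s,a}|\langle v^i,\psi^i(s,a)\rangle| .$$
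The function $\omega_\theta$ is even and positively homogeneous.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds with $\varepsilon=C\tau^2N^{3/2}(1+\kappa)^2n^{-1/6}$. For every $\theta$ and $v$, every peer of scaled influence $\kappa$ satisfies*
$$|\langle v,G-J\rangle|\le\kappa\,\omega_\theta(v)+\varepsilon L_\theta(v).$$
*The peer of Algorithm 1 achieves*
$$\langle v,G-J\rangle\ge\kappa\,\omega_\theta(v)-\varepsilon L_\theta(v).$$

For one victim, $\omega_\theta(v)=\Delta\|v\|_F/\sqrt{2\pi}$. The attacker can therefore move the gradient within an ellipsoid shaped by the Fisher information. The error $\varepsilon$ has no explicit dependence on the number of states, actions or parameters.

### 3.2 The Threshold for Total Control

Suppose that $F^i$ is positive definite and $\Delta_i>0$ throughout $\Theta$, for every $i$. The first condition holds for tabular policies with uniform exploration, after redundant coordinates are removed. The vertices of $\Theta$ then represent the deterministic policies. Define
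$$\kappa^*=\max_{\theta\in\Theta}\ \max_{v\ne0}\ \frac{\langle v,J(\theta)\rangle}{\omega_\theta(v)},\qquad \alpha_i=\|J^i\|_{(F^i)^{-1}} .$$

**Theorem 2.** *Fix the rewards, transitions, default peer and policy classes as above, and fix $\kappa\ne\kappa^*$. There are $n_0$ and $c>0$ such that the following holds whenever $n\ge n_0$ and $\iota=\kappa/\sqrt H$.*

*(a) Suppose $\kappa>\kappa^*$. For every target $\theta_\dagger\in\Theta$, Algorithm 1 with $v=\theta_\dagger-\theta_k$ forces the target on all no-regret gradient learners, from any initialization. More precisely,*
$$\sum_{k<K}\mathbb E\|\theta_k-\theta_\dagger\|\le\mathrm{Reg}(K)/c .$$
*If $\Theta$ has diameter $D$, $\mathbb E\|\hat G_k\|^2\le M^2$, and the victims use projected gradient ascent with step $\eta\le D/(2c)$, then also*
$$\mathbb E\|\theta_k-\theta_\dagger\|^2\le D^2e^{-2\eta ck/D}+\eta M^2D/(2c).$$

*(b) Suppose $\kappa<\kappa^*$. There is a target $\theta_\dagger$ such that, for every attacker and all no-regret gradient learners,*
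$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\theta_k-\theta_\dagger\|\ge c .$$

*Moreover, $\alpha_i\le2\tau$ and $\kappa^*\le\sqrt{2\pi}\max_\theta\sum_i\alpha_i/\Delta_i$, with equality in the latter for $N=1$. If the peer has two actions, the sum can be replaced by $(\sum_i\alpha_i^2/\Delta_i^2)^{1/2}$.*

For one REINFORCE learner, the critical influence is therefore
$$\iota^*\sim\sqrt{8(1-\gamma)}\ \max_\theta\frac{\|\nabla g(\theta)\|_{F(\theta)^{-1}}}{\Delta(\theta)} .$$
In the introductory example, let $p$ be the probability of *bad*, ranging over an interval that contains $1/2$. Then $\alpha=\frac12\sqrt{p(1-p)}$ and $\Delta=\frac12$, so $\iota^*\sim\sqrt{2(1-\gamma)}$. This expression is about $0.045$ at $\gamma=0.999$.

With several victims, the target need not be an equilibrium, and the unattacked dynamics need not converge. A peer with two actions controls all victims at once. When the ratios $\alpha_i/\Delta_i$ are bounded, the influence it needs grows at most as $\sqrt N$.

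**Remark 1.** Suppose $\lambda=1$ and all probabilities of $\pi^0$ are at least $p_{\min}$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives at most $\iota^2/p_{\min}$ per step. A whole attacked episode thus has divergence at most $16\kappa^2/p_{\min}$ from an unattacked one, however long the horizon is.

Neural policies typically have singular Fisher matrices. The next result allows this, and also describes the effect of small $\kappa$.

**Theorem 3.** *Let $N=1$, and let $\Theta$ be a Euclidean space on which $\tau$ is finite, $\|\psi\|\le\Psi$ and $\Delta\ge\Delta_0>0$. Let $g_\dagger(\theta)$ be the long-run average, under the default peer, of any reward function with values in $[0,1]$. Assume that $g$ and $g_\dagger$ have Lipschitz gradients. Suppose the victim takes $K$ steps $\theta_{k+1}=\theta_k+K^{-1/2}\hat G_k$, with $\mathbb E\|\hat G_k\|^2$ bounded.*

*(a) If $\kappa=11\tau/\Delta_0$ and $n\ge16\kappa^2$, then Algorithm 1 with $v=\nabla g_\dagger(\theta_k)$ gives*
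$$\frac1K\sum_{k<K}\mathbb E\|\nabla g_\dagger(\theta_k)\|^2\le\varepsilon^2\Psi^2+O(K^{-1/2}).$$

*(b) For every $\kappa$ and every attacker,*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla g(\theta_k)\|^2\le(2\tau\kappa+\varepsilon)^2\Psi^2+O(K^{-1/2}).$$

As $n\to\infty$, the standard guarantee of stochastic gradient ascent holds for the victim's own objective if $\iota\ll n^{-1/2}$. At a large enough constant times $n^{-1/2}$, it holds for the attacker's objective.

### 3.3 Committed Attackers and Conflicting Goals

In [11], the peer's policy is chosen once, before training. We now impose this restriction, and take $\lambda=1$. Policies are tabular: $\theta^i$ lists $\pi^i(a|s)$ for all states and all actions but the last. The set $\Theta$ consists of the policies whose probabilities are all at least some $p_0>0$. The victims use projected gradient ascent with step $\eta$ from a known point $\theta_0$, such as the uniform policy.

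Define a linear map $\mathcal B_\theta$ on tables $x(b|s)$ by
$$(\mathcal B_\theta x)_i=\sum_{s,b}d(s)\,x(b|s)\,B^i(s,b).$$
The peer has *independent leverage* at $\theta$ if $\mathcal B_\theta$ maps the tables with zero row sums onto $\mathbb R^N$. This says that the peer can favor each victim separately. It holds, for instance, in the two-victim version of our example in which the peer helps victim 1, victim 2, or neither.

**Theorem 4.** *(a) Suppose that $N=1$, or that all victims have the same reward. Against any committed peer of influence $\iota$, with exact gradients and sufficiently small $\eta$,*
$$g(\theta_k)\ge g(\theta_0)-4\tau\iota-2\tau(1-\gamma)\quad\text{for all }k .$$

*(b) Let $N\ge2$. Let $\theta_0$ and $\theta_\dagger$ be interior points that differ for at least two victims, and suppose the peer has independent leverage on the segment between them. There is a constant $C$ such that, for all $\gamma$ close enough to $1$, some committed peer of influence at most $C\sqrt{1-\gamma}$ has the following property. If $0<\eta\le\frac12\sqrt{1-\gamma}$ and $\|\hat G^i_k-G^i(\theta_k)\|\le1$ for all $i$ and $k$, then*
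$$\|\theta_k-\theta_\dagger\|\le C\sqrt{1-\gamma}\quad\text{for all }k\ge2/\eta .$$

The target in (b) may be much worse than $\theta_0$ for every victim. Adding a second victim thus reduces the influence needed for such an attack from a constant to $O(\sqrt{1-\gamma})$.

## 4 Algorithms

### 4.1 Trace Steering

The adaptive attacker tracks the projection of each victim's eligibility trace on the desired direction. It helps a victim when this projection is positive and hinders it otherwise.

**Algorithm 1.** *Input:* parameters $\theta$, direction $v$, influence $\iota$.

1. Compute $B^1,\dots,B^N$ at $\theta$, and set $z_0=0\in\mathbb R^N$.
2. At time $t$, follow $\pi^0$ with probability $1-\iota$. Otherwise, play an action $b$ maximizing $\sum_iz^i_tB^i(s_t,b)$.
3. After observing $a_t$, set $z^i_{t+1}=\lambda\big(z^i_t+\langle v^i,\psi^i(s_t,a^i_t)\rangle\big)$.

Step 1 only requires solving linear systems. The attack therefore runs in time polynomial in the size of the game's tables, given the policies and their scores.

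### 4.2 Mutual Pacing

A committed attacker cannot recenter its count between rounds. Instead, it uses one victim as a clock for another, and rewards each victim for being slightly ahead of its clock.

Put $p^i=\theta^i_\dagger-\theta^i_0$, and number the victims so that $p^1,p^2\ne0$. Let $\bar p=\max(1,\max_i\|p^i\|)$. Let $\Gamma\ge1$ be a constant, chosen in Appendix D, and put $\ell=\Gamma/\sqrt n$. For $j\in\{1,2\}$, define
$$u_j(\theta)=\frac{\langle\theta^j-\theta^j_0,p^j\rangle}{\|p^j\|^2},\qquad \mathrm{lead}(u)=u+\ell\tanh\frac{1-u}{\ell}.$$
Let $j(1)=2$, and let $j(i)=1$ for $i\ge2$. The anchor and bonus of victim $i$ are
$$c^i(\theta)=\theta^i_0+\mathrm{lead}\big(u_{j(i)}(\theta)\big)\,p^i,\qquad W^i(\theta)=-\Gamma\ell\,\chi\Big(\frac{\theta^i-c^i(\theta)}{\ell}\Big).$$
Here $\chi$ is smooth and compactly supported, with $\chi(y)=\|y\|^2/2$ for $\|y\|\le2\bar p$.

Choose a compact neighborhood $\mathcal N\subset\Theta$ of the segment on which leverage is independent. Multiplying a pseudo-inverse by a cutoff gives a smooth, compactly supported family of linear maps $\Lambda_\theta$, from $\mathbb R^N$ to tables with zero row sums, such that $\mathcal B_\theta\Lambda_\theta=I$ on $\mathcal N$. Let $T=\lceil n\rceil$ and $n'=\lfloor\frac n2\min_{\theta,s}d(s)\rfloor$.

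**Algorithm 2.** In every episode:

1. Follow $\pi^0$ for $T$ steps.
2. If every state was visited at least $n'$ times, let $\hat\theta$ be the victims' action frequencies over the first $n'$ visits to each state. Set $x=x_{\rm unif}+\Lambda_{\hat\theta}W(\hat\theta)/(\iota\gamma^T)$, where $x_{\rm unif}$ is the uniform policy. Otherwise, set $x=x_{\rm unif}$.
3. Follow $(1-\iota)\pi^0+\iota x$ from then on.

## 5 Conclusion

Against policy-gradient learners with long horizons, a peer with memory can force every target, efficiently and with vanishing influence. The threshold has order $\sqrt{1-\gamma\lambda}$, so a shorter trace raises it.

Our results have limits. They assume ergodicity, and the error rate $n^{-1/6}$ is too slow to certify the threshold at small horizons. The adaptive attack reads the victims' parameters. We do not analyze clipped objectives or Q-learning. Finally, Proposition 1 shows that a harmful attack lowers the training return, so a victim that compares returns across rounds can notice it. Whether that observation yields a defense against all targets is open.

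## References

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[2] Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[3] J. A. Duque et al. Advantage alignment algorithms. arXiv:2406.14662.

[4] J. Foerster et al. Learning with opponent-learning awareness. *AAMAS*, 2018.

[5] D. Fudenberg, D. Levine, W. Pesendorfer. When are nonanonymous players negligible? *J. Economic Theory*, 1998.

[6] A. Gleave et al. Adversarial policies: Attacking deep reinforcement learning. *ICLR*, 2020.

[7] J. Huang, V. Thoma, Z. Shen, H. Nax, N. He. Learning to steer Markovian agents under model uncertainty. arXiv:2407.10207.

[8] E. Lazear, S. Rosen. Rank-order tournaments as optimum labor contracts. *J. Political Economy*, 1981.

[9] C. Lu, T. Willi, C. Schroeder de Witt, J. Foerster. Model-free opponent shaping. *ICML*, 2022.

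[10] Y. Ma, X. Zhang, W. Sun, X. Zhu. Policy poisoning in batch reinforcement learning and control. *NeurIPS*, 2019.

[11] M. Mohammadi, J. Nöther, D. Mandal, A. Singla, G. Radanovic. Implicit poisoning attacks in two-agent reinforcement learning: Adversarial policies for training-time attacks. *AAMAS*, 2023. arXiv:2302.13851.

[12] R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 1985.

[13] A. Rakhsha, G. Radanovic, R. Devidze, X. Zhu, A. Singla. Policy teaching via environment poisoning. *ICML*, 2020.

[14] A. Rangi, H. Xu, L. Tran-Thanh, M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. *IJCAI*, 2022.

[15] J. Schulman et al. High-dimensional continuous control using generalized advantage estimation. *ICLR*, 2016.

[16] T. Sugaya, A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 2023.

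[17] Y. Sun, D. Huo, F. Huang. Vulnerability-aware poisoning mechanism for online RL with unknown dynamics. *ICLR*, 2021.

[18] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[19] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

[20] H. Zhang, S. Du, R. Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081.

[21] X. Zhang, Y. Ma, A. Singla, X. Zhu. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*, 2020.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix Overview

- Appendix A proves Proposition 1 and two lemmas that hold for every peer.
- Appendix B proves Theorem 1.
- Appendix C proves Theorems 2 and 3.
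- Appendix D proves Theorem 4.

We write $X=Y\pm E$ for $|X-Y|\le E$. In Appendices A and B, $C$ denotes an absolute constant that may change from line to line.

## A Additional Background Details

Exchanging sums gives
$$\sum_tw_t(1+m_t^2)=\sum_{k\ge0}(\gamma\lambda^2)^k\le n. \tag{1}$$
Jensen's inequality then gives $H\le n$. For the lower bound, take $k=\lfloor n/2\rfloor\ge n/4$. We have $m_t\ge\lambda^k\sqrt k$ for $t\ge k$, so
$$\sqrt H\ge(\gamma\lambda)^k\sqrt k\ge(1-k/n)\sqrt k\ge\sqrt n/4 .$$
In particular, $\iota\le4\kappa/\sqrt n$.

Put $\bar\delta^i_t=r^i_t-g^i+h^i(s_{t+1})-h^i(s_t)$. Since $B^i(s,\pi^0)=0$,
$$\mathbb E[\bar\delta^i_t\mid\mathcal F_t]=\iota B^i(s_t,x_t). \tag{2}$$

**Proof of Proposition 1.** Write $r^i_t=g^i+\bar\delta^i_t+h^i(s_t)-h^i(s_{t+1})$ and sum with weights $w_t$. By (2), the terms $\bar\delta^i_t$ contribute at most $2\tau\iota$ in absolute value. By summation by parts, the $h^i$ terms contribute at most $2(1-\gamma)\|h^i\|_\infty\le\tau(1-\gamma)$. ∎

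The first lemma replaces the current state by its stationary average inside slowly varying sums.

**Lemma 1.** *Let $q_t:S\to\mathbb R$ be $\mathcal F_t$-measurable random functions with $\sum_t\mathbb E\|q_t\|_\infty<\infty$. Under any peer of influence $\iota$,*
$$\Big|\sum_t\mathbb E[q_t(s_t)-d\cdot q_t]\Big|\le\tau\,\mathbb E\Big[\|q_0\|_\infty+\sum_t\|q_{t+1}-q_t\|_\infty+2\iota\sum_t\|q_t\|_\infty\Big].$$

*Proof.* Let $u_t=Zq_t$, so that $q_t(s_t)-d\cdot q_t=u_t(s_t)-(P_\theta u_t)(s_t)$. Given $\mathcal F_t$, the law of $s_{t+1}$ is a mixture that gives weight $1-\iota$ to $P_\theta(s_t,\cdot)$. Hence
$$(P_\theta u_t)(s_t)=\mathbb E[u_t(s_{t+1})\mid\mathcal F_t]\pm2\iota\|u_t\|_\infty .$$
Moreover,
$$\sum_t\big(u_t(s_t)-u_t(s_{t+1})\big)=u_0(s_0)+\sum_t(u_{t+1}-u_t)(s_{t+1}).$$
The claim follows because $Z$ is linear with norm at most $\tau$. ∎

Now fix $\theta$ and $v$. Let $f^i(s,a)=\langle v^i,\psi^i(s,a)\rangle$ and $f^i_t=f^i(s_t,a^i_t)$. Let $L_i=\max|f^i|$, so that $L=\sum_iL_i=L_\theta(v)$. For *any* peer, define
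$$z^i_t=\sum_{k<t}\lambda^{t-k}f^i_k,\qquad y^i_t=z^i_t+f^i_t=\langle v^i,e^i_t\rangle .$$
Given $\mathcal F_t$, the variables $f^1_t,\dots,f^N_t$ are independent and have mean zero. Orthogonality of martingale differences and (1) give
$$\sum_tw_t\,\mathbb E|z^i_t|\le L_i\sqrt n,\qquad\sum_tw_t\,\mathbb E|y^i_t|\le L_i\sqrt n. \tag{3}$$
Since $w_{t+1}z_{t+1}-w_tz_t=w_t(\gamma\lambda f_t-z_t/n)$, we also have
$$\sum_t\mathbb E\|w_{t+1}z_{t+1}-w_tz_t\|_1\le2L. \tag{4}$$

**Lemma 2.** *Under any peer of influence $\iota$,*
$$\langle v,G-J\rangle=\iota\sum_tw_t\,\mathbb E\sum_iz^i_tB^i(s_t,x_t)\pm C\tau^2L\,(n^{-1/2}+\iota).$$

*Proof.* We treat one victim, omit its superscript, and sum over victims at the end. Since $\mathbb Ey_t=0$, adding a constant to $\delta_t$ does not change $\langle v,G\rangle$. We may therefore shift $V$ so that $\|V\|_\infty\le\tau$. With $U=V-h$,
$$\delta_t=\bar\delta_t+g+U(s_{t+1})-U(s_t)-(1-\gamma)V(s_{t+1}).$$
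We have $\mathbb E[U(s_0)y_0]=0$ and $\mathbb E[U(s_{t+1})y_{t+1}]=\lambda\,\mathbb E[U(s_{t+1})y_t]$. Hence
$$\sum_tw_t\,\mathbb E\big[(U(s_{t+1})-U(s_t))y_t\big]=\frac1n\sum_tw_t\,\mathbb E[U(s_{t+1})y_t].$$
By (3) and $1-\gamma\le1/n$, this sum and the $V$ term together contribute at most $C\tau L_i/\sqrt n$ in absolute value.

It remains to evaluate $\sum_tw_t\,\mathbb E[\bar\delta_t(z_t+f_t)]$. By (2), the $z_t$ part is the main term of the lemma. For the $f_t$ part, put $q(s)=\sum_a\pi(a|s)f(s,a)A(s,a)$. Then $\|q\|_\infty\le2\tau L_i$, $d\cdot q=\langle v,J\rangle$, and
$$\mathbb E[\bar\delta_tf_t\mid\mathcal F_t]=q(s_t)\pm4\iota\tau L_i .$$
Lemma 1 with $q_t=w_tq$ gives $\sum_tw_t\,\mathbb Eq(s_t)=\langle v,J\rangle\pm4\tau^2L_i(1-\gamma+\iota)$. ∎

## B Proof of Theorem 1

Define
$$\mu(s,z)=\max_b\sum_iz^iB^i(s,b),\qquad\bar\mu(z)=\sum_sd(s)\mu(s,z).$$
Both are positively homogeneous in $z$ and $2\tau$-Lipschitz for $\|\cdot\|_1$. The main step is to show that, whatever the peer does, $z_t$ behaves like a Gaussian vector whose law the peer cannot change.

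**Lemma 3.** *Under any peer of influence $\iota$, for every $t$ and every $\ell\ge1$,*
$$\mathbb E\bar\mu(z_t)=m_t\,\omega_\theta(v)\pm C\tau^2LN^{3/2}\Big(\ell+\frac{m_t^2}{\ell^2}+\frac{\iota m_t^2}{\ell}\Big).$$

*Proof.* Discard the coordinates with $L_i=0$, which contribute nothing. Put $\tilde\mu(y)=\bar\mu(L_1y_1,\dots,L_Ny_N)$. This function is $2\tau L$-Lipschitz for the Euclidean norm.

For $j<t$, let $\bar f_j=(f^i_j/L_i)_i$ and $c_j=\lambda^{t-j}$. The $c_j$ are nondecreasing and at most $1$, and $\sum_{j<t}c_j^2=m_t^2$. Let $X_j=\sum_{k<j}c_k\bar f_k$, so that $\tilde\mu(X_t)=\bar\mu(z_t)$.

Given $\mathcal F_j$, the coordinates of $\bar f_j$ are independent, centered and bounded by $1$. Their variances are functions $\nu_i(s_j)\in[0,1]$ with $d\cdot\nu_i=\|v^i\|_{F^i}^2/L_i^2$. Let $\zeta$ be a centered Gaussian vector with independent coordinates of variances $d\cdot\nu_i$. Then $\mathbb E\tilde\mu(\zeta)=\omega_\theta(v)$.

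With an independent standard Gaussian vector $\xi$, define for $0\le j\le t$
$$\Phi_j(y)=\mathbb E\,\tilde\mu\Big(y+\ell\xi+\Big(\sum_{j\le k<t}c_k^2\Big)^{1/2}\zeta\Big).$$
By the Lipschitz bound,
$$\Phi_0(0)=m_t\,\omega_\theta(v)\pm2\tau L\ell\sqrt N,\qquad\Phi_t(X_t)=\bar\mu(z_t)\pm2\tau L\ell\sqrt N. \tag{5}$$
Place one derivative on $\tilde\mu$ and the others on the density of $\ell\xi$. This gives the operator-norm bounds
$$\|\nabla^2\Phi_j\|\le C\tau L/\ell,\qquad\|\nabla^3\Phi_j\|\le C\tau L/\ell^2 .$$

We have $\Phi_j(y)=\mathbb E\,\Phi_{j+1}(y+c_j\zeta)$ and $X_{j+1}=X_j+c_j\bar f_j$. Expand $\Phi_{j+1}$ to second order at $X_j$ in both expressions. The linear and mixed quadratic terms have conditional mean zero. Therefore
$$\mathbb E[\Phi_{j+1}(X_{j+1})-\Phi_j(X_j)]=\mathbb E[q_j(s_j)-d\cdot q_j]\pm C\tau LN^{3/2}c_j^2/\ell^2, \tag{6}$$
where
$$q_j(s)=\frac{c_j^2}2\sum_i\nu_i(s)\,\partial_{ii}\Phi_{j+1}(X_j).$$

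Set $q_j=0$ for $j\ge t$. For $j<t$, we have $\|q_j\|_\infty\le C\tau LNc_j^2/\ell$. For $j\le t-2$, the third-derivative bound gives
$$|\partial_{ii}\Phi_{j+2}(X_{j+1})-\partial_{ii}\Phi_{j+1}(X_j)|\le C\tau L\sqrt N/\ell^2,$$
because the second term equals $\mathbb E_\zeta\,\partial_{ii}\Phi_{j+2}(X_j+c_{j+1}\zeta)$. The sequence $c_j^2$ has total variation at most $1$. It follows that
$$\|q_0\|_\infty+\sum_j\|q_{j+1}-q_j\|_\infty\le C\tau L\big(N/\ell+N^{3/2}m_t^2/\ell^2\big).$$
Sum (6) over $j<t$, apply Lemma 1, and use (5) and $1/\ell\le\ell$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $q_t=\mu(\cdot,w_tz_t)$. By (3) and (4),
$$\sum_tw_t\,\mathbb E\mu(s_t,z_t)=\sum_tw_t\,\mathbb E\bar\mu(z_t)\pm4\tau^2L(1+\iota\sqrt n).$$
Now apply Lemma 3 with $\ell=n^{1/3}$, and use (1). For every peer, we obtain
$$\iota\sum_tw_t\,\mathbb E\mu(s_t,z_t)=\kappa\,\omega_\theta(v)\pm C\tau^2LN^{3/2}\big(\iota n^{1/3}+\iota^2n^{2/3}\big). \tag{7}$$
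Since $\iota\le4\kappa/\sqrt n$, the errors in (7) and Lemma 2 total at most $\varepsilon L$.

Every peer satisfies $\sum_iz^i_tB^i(s_t,x_t)\le\mu(s_t,z_t)$, and Algorithm 1 attains equality. Lemma 2 and (7) thus give the guarantee for Algorithm 1 and the upper bound on $\langle v,G-J\rangle$. Applying the upper bound to $-v$ gives the bound on the absolute value. ∎

## C Proofs of Theorems 2 and 3

**Proof of Theorem 2.** *Bounds on $\kappa^*$.* Write $\sigma_i=\|v^i\|_{F^i}$. Cauchy–Schwarz gives $\langle v^i,J^i\rangle=\mathbb E[f^iA^i]\le2\tau\sigma_i$, so $\alpha_i\le2\tau$.

In the definition of $\omega_\theta$, condition on $\xi_i$ and apply Jensen's inequality to the other Gaussians. Since $\mathbb E\max(\xi_i,0)=1/\sqrt{2\pi}$,
$$\omega_\theta(v)\ge\sigma_i\Delta_i/\sqrt{2\pi}\quad\text{for every }i, \tag{8}$$
with equality if $N=1$. Together with $\langle v,J\rangle\le\sum_i\alpha_i\sigma_i$, this proves the general bound on $\kappa^*$. For $N=1$, equality holds in the direction $F^{-1}J$.

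If the peer has two actions $b$ and $b'$, the triangle inequality gives
$$\sqrt{2\pi}\,\omega_\theta(v)=\sum_sd(s)\Big(\sum_i\sigma_i^2\big(B^i(s,b)-B^i(s,b')\big)^2\Big)^{1/2}\ge\Big(\sum_i\sigma_i^2\Delta_i^2\Big)^{1/2}.$$
Cauchy–Schwarz then gives the improved bound.

All these quantities are continuous in $\theta$. Let $\omega_{\min}$ be the minimum of $\omega_\theta(v)$, and $L_{\max}$ the maximum of $L_\theta(v)$, over $\theta\in\Theta$ and unit vectors $v$. By (8) and compactness, $\omega_{\min}>0$.

*Part (a).* Put $c=(\kappa-\kappa^*)\omega_{\min}/2$. Choose $n_0\ge16\kappa^2$ so that $\varepsilon L_{\max}\le c$ for $n\ge n_0$. This $n_0$ is polynomial in $\tau$, $N$, $\kappa$ and $L_{\max}/c$.

Since $\omega_\theta$ is even, $\langle v,J\rangle\ge-\kappa^*\omega_\theta(v)$. Theorem 1 with $v=\theta_\dagger-\theta_k$ therefore gives
$$\mathbb E\langle\hat G_k,\theta_\dagger-\theta_k\rangle\ge c\,\mathbb E\|\theta_\dagger-\theta_k\| .$$
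Summing over $k$ proves the first claim.

Projection onto $\Theta$ does not increase the distance to $\theta_\dagger$, and $\|v\|\ge\|v\|^2/D$. Hence
$$\mathbb E\|\theta_{k+1}-\theta_\dagger\|^2\le(1-2\eta c/D)\,\mathbb E\|\theta_k-\theta_\dagger\|^2+\eta^2M^2 .$$
Iterating proves the second claim.

*Part (b).* By continuity, there are an interior point $\theta_\dagger$ and a direction $v$ with $\langle v,J(\theta_\dagger)\rangle>\kappa\,\omega_{\theta_\dagger}(v)$. Scale $v$ so that $\theta'=\theta_\dagger+v\in\Theta$. The function
$$\varphi(\theta)=\langle\theta'-\theta,J(\theta)\rangle-\kappa\,\omega_\theta(\theta'-\theta)$$
is continuous, and $\varphi(\theta_\dagger)=3c_1$ for some $c_1>0$. By compactness, there is $c_2>0$ such that $\varphi(\theta)\ge2c_1-c_2\|\theta-\theta_\dagger\|$ on $\Theta$.

Choose $n_0$ so that $\varepsilon L_{\max}D\le c_1$ for $n\ge n_0$. Apply Theorem 1 in each round, conditionally on the past. For every attacker,
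$$\mathrm{Reg}(K)\ge\sum_{k<K}\mathbb E\langle\hat G_k,\theta'-\theta_k\rangle\ge c_1K-c_2\sum_{k<K}\mathbb E\|\theta_k-\theta_\dagger\| .$$
The claim follows with $c=c_1/c_2$. ∎

**Proof of Theorem 3.** Let $\varphi\in\{g,g_\dagger\}$ and $\eta=K^{-1/2}$. Smoothness gives
$$\mathbb E\varphi(\theta_{k+1})\ge\mathbb E\varphi(\theta_k)+\eta\,\mathbb E\langle\nabla\varphi(\theta_k),\hat G_k\rangle-O(\eta^2).$$
Since $\varphi$ takes values in $[0,1]$,
$$\frac1K\sum_{k<K}\mathbb E\langle\nabla\varphi(\theta_k),\hat G_k\rangle\le O(K^{-1/2}). \tag{9}$$

For (a), let $v=\nabla g_\dagger$ and $\sigma=\|v\|_F$. Apply the policy gradient formula and Cauchy–Schwarz to each of the two rewards. This gives $|\langle v,J\rangle|\le2\tau\sigma$ and $\|v\|^2\le2\tau\sigma$. Also, $\kappa\,\omega_\theta(v)\ge11\tau\sigma/\sqrt{2\pi}\ge4\tau\sigma$. By Theorem 1,
$$\langle v,G\rangle\ge2\tau\sigma-\varepsilon\Psi\|v\|\ge\tfrac12\|v\|^2-\tfrac12\varepsilon^2\Psi^2 .$$

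For (b), let $v=J$. Since $\Delta\le4\tau$, we have $\omega_\theta(v)\le2\tau\Psi\|v\|$. By Theorem 1,
$$\langle v,G\rangle\ge\|v\|^2-(2\tau\kappa+\varepsilon)\Psi\|v\|\ge\tfrac12\|v\|^2-\tfrac12(2\tau\kappa+\varepsilon)^2\Psi^2 .$$
Substituting each bound into (9) completes the proof. ∎

## D Proof of Theorem 4

**Part (a).** For a committed peer, the common return $\rho$ is a fixed function of $\theta$, and $G=\nabla\rho$. Each $\mathbb Er_t$ is a polynomial in $\theta$ whose second derivatives are $O((t+1)^2)$ on $\Theta$. Hence $\nabla\rho$ is Lipschitz, and projected gradient ascent with a small step never decreases $\rho$. Apply Proposition 1 at $\theta_0$ and at $\theta_k$. ∎

**Part (b).** Here $n=1/(1-\gamma)$. Constants may depend on the rewards, transitions, $\pi^0$, $\Theta$, $\theta_0$ and $\theta_\dagger$, but not on $\Gamma$ or $n$. We take $n$ large enough, given $\Gamma$, that $\ell\le1$.

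The function $\mathrm{lead}$ is nondecreasing and $1$-Lipschitz. It satisfies $|\mathrm{lead}(u)-u|\le\ell$, and its second derivative is $O(1/\ell)$. Consequently,
$$|W^i|\le C\Gamma\ell,\qquad\|\nabla W^i\|\le C\Gamma,\qquad\|\nabla^2W^i\|\le C\Gamma/\ell. \tag{10}$$
Since $\gamma^T\ge1/8$, the table $x$ in Algorithm 2 is a valid policy if
$$\iota=C_1\Gamma\ell=C_1\Gamma^2/\sqrt n$$
for a large enough constant $C_1$. We first show that this peer implements the bonuses $W^i$, up to a bounded error in the gradient.

**Lemma 4.** *There is a constant $C_0$, independent of $\Gamma$, such that for $n$ sufficiently large in terms of $\Gamma$, Algorithm 2 gives*
$$\|G^i(\theta)-\nabla_{\theta^i}W^i(\theta)\|\le C_0\quad\text{for all }i\text{ and all }\theta\in\mathcal N .$$

*Proof.* Apply Lemma 2 to a unit direction $v$ supported on victim $i$. The terms with $t<T$ vanish, because there $x_t=\pi^0$. Next, apply Lemma 1 to
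$$q_t(s)=\mathbf 1[t\ge T]\,w_tz^i_t\,B^i(s,x(\cdot|s)).$$
By (3) and (4), its error after multiplication by $\iota$ is $O(\iota+\iota^2\sqrt n)$, which tends to zero.

The table $x$ is $\mathcal F_T$-measurable. The process $z^i$ is a martingale, and $z^i_T=\langle v^i,e\rangle$ for $e=\sum_{t<T}\psi^i(s_t,a^i_t)$. Since $J$ is bounded, we conclude that
$$G^i=\iota\gamma^T\,\mathbb E[e\,(\mathcal B_\theta x)_i]+O(1). \tag{11}$$
Note that $\mathbb Ee=0$ and $\mathbb E\|e\|^2=O(n)$.

Let $\#_s$ count the visits to $s$ before time $T$, and let $\mathcal E$ be the event that $\#_s\ge n'$ for all $s$. By Poisson's equation, $\#_s-Td(s)$ is a sum of $T$ bounded martingale differences plus a bounded term. Chebyshev's inequality gives $\Pr(\mathcal E^c)=O(1/n)$.

Let $I_t(s)$ indicate that time $t$ is one of the first $n'$ visits to $s$. Define a vector $Y$ by
$$Y^j(s,a)=\frac1{n'}\sum_{t<T}I_t(s)\big(\mathbf 1[a^j_t=a]-\pi^j(a|s)\big).$$
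On $\mathcal E$, we have $\hat\theta=\theta+Y$. Azuma's inequality gives $\mathbb E\|Y\|^4=O(n^{-2})$. Orthogonality of martingale differences gives $\mathbb E[e\,Y^j(s,a)]=0$ for $j\ne i$, and
$$\mathbb E[e\,Y^i(s,a)]=\frac{\mathbb E\min(\#_s,n')}{n'}\,\nabla_{\theta^i}\pi^i(a|s). \tag{12}$$
The fraction in (12) is $1-O(1/n)$, and the gradient is the unit vector of coordinate $(s,a)$.

Put $\varphi(y)=(\mathcal B_\theta\Lambda_yW(y))_i$. This function obeys the bounds (10). Since $\mathcal B_\theta\Lambda_\theta=I$, we also have $\nabla\varphi(\theta)=\nabla W^i(\theta)+O(\Gamma\ell)$.

Because $\mathbb Ee=0$, the main term of (11) equals $\mathbb E[e\,\varphi(\theta+Y)\mathbf 1_{\mathcal E}]$. By Cauchy–Schwarz, removing the indicator changes it by $O(\Gamma\ell)$. Expand $\varphi$ to first order at $\theta$. The remainder contributes
$$O(\Gamma/\ell)\,\mathbb E\big[\|e\|\,\|Y\|^2\big]=O\big(\Gamma/(\ell\sqrt n)\big)=O(1).$$
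The constant term contributes zero. By (12), the linear term contributes $\nabla_{\theta^i}W^i(\theta)+O(\Gamma\ell+\Gamma/n)$. For large $n$, both $\Gamma\ell$ and $\Gamma/n$ are at most $1$. ∎

Now let $\underline p=\min(1,\|p^1\|,\|p^2\|)$, and fix $\Gamma=4(C_0+1)/\underline p$. Put $\beta=\eta\Gamma/\ell=\eta\sqrt n\le1/2$. We prove by induction that every iterate satisfies
$$|u_1-u_2|\le\ell/2,\qquad u_1,u_2\in[0,1+\ell],\qquad\|\theta^i-c^i(\theta)\|\le2\bar p\ell\ \text{ for all }i. \tag{13}$$
This holds at $\theta_0$. Any point satisfying (13) is within $O(\ell)$ of the segment, so it lies in $\mathcal N$ when $n$ is large. It therefore suffices to show that the *unprojected* update $\theta_+$ satisfies (13), since the projection is then inactive.

The anchor $c^i$ does not depend on $\theta^i$. Under (13), this gives $\nabla_{\theta^i}W^i=(\Gamma/\ell)(c^i-\theta^i)$. By Lemma 4 and the choice of $\Gamma$,
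$$\theta^i_+=(1-\beta)\theta^i+\beta c^i(\theta)+\beta\,\mathrm{err}^i,\qquad\|\mathrm{err}^i\|\le\underline p\,\ell/4. \tag{14}$$
For $\{j,j'\}=\{1,2\}$, it follows that
$$u_j^+=(1-\beta)u_j+\beta\,\mathrm{lead}(u_{j'})\pm\beta\ell/4. \tag{15}$$

*The clocks stay together.* We have $\mathrm{lead}(u_1)-\mathrm{lead}(u_2)=\vartheta(u_1-u_2)$ for some $\vartheta\in[0,1]$. Since $\beta\le1/2$,
$$|u_1^+-u_2^+|\le(1-\beta-\beta\vartheta)|u_1-u_2|+\beta\ell/2\le\ell/2 .$$

*The clocks advance.* The map
$$\Upsilon(u)=(1-\beta)u+\beta\,\mathrm{lead}(u)=u+\beta\ell\tanh\frac{1-u}\ell$$
is nondecreasing. By (15),
$$\Upsilon(\min_ju_j)-\beta\ell/4\le u_j^+\le\Upsilon(\max_ju_j)+\beta\ell/4 .$$
Since $\tanh1>3/4$, the larger clock never exceeds $1+\ell$. The smaller clock increases by at least $\beta\ell/2$ per round until it reaches $1-\ell$, and it stays at or above $1-\ell$ afterwards.

*The victims follow their anchors.* By (13) and (15), $|u_j^+-u_j|\le7\beta\ell/4$. Each anchor therefore moves by at most $7\bar p\beta\ell/4$. By (14),
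$$\|\theta^i_+-c^i(\theta_+)\|\le(1-\beta)\,2\bar p\ell+\beta\ell/4+7\bar p\beta\ell/4\le2\bar p\ell .$$
This completes the induction.

Finally, $\beta\ell=\eta\Gamma\ge\eta$, so both clocks are within $\ell$ of $1$ for all $k\ge2/\eta$. Since $\mathrm{lead}(1)=1$, each anchor is then within $\bar p\ell$ of $\theta^i_\dagger$. By (13),
$$\|\theta^i_k-\theta^i_\dagger\|\le3\bar p\ell=3\bar p\,\Gamma\sqrt{1-\gamma}.$$
The influence used is $C_1\Gamma^2\sqrt{1-\gamma}$, which proves the theorem. ∎
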